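\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\pv}{\operatorname{p.v.}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title[Iterates of Durrmeyer-Type Max-Min NN Operators]{Mean or Maximum? On the Iterates of Durrmeyer-Type Max-Min Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Durrmeyer-type max-min neural network operator averages a function against a kernel $\chi$ and then takes a maximum. We determine which operation prevails under iteration. Let $\chi$ be a positive even probability density, nonincreasing on $[0,\infty)$, and let $f:[0,1]\to[0,1]$ be continuous. The iterates of the $n$-th operator converge to a constant $\Lambda_n(f)$. For continuous activations with a bell-shaped kernel, we prove that $\Lambda_n(f)$ tends to the maximum of every $f$ if and only if $\kappa_n=\frac1n\int_0^ny^2\chi(y)dy\to0$, and to the mean of every $f$ if and only if $\kappa_n\to\infty$. The Cauchy kernels used for denoising belong to the critical case $\kappa_n\to\kappa\in(0,\infty)$. In this case, for $0<f<1$, the iterates converge, uniformly in the number of iterations, to the solution of a Hamilton--Jacobi equation containing the regional half-Laplacian. If $f$ is also nondecreasing, $\lim\Lambda_n(f)$ lies between two explicit Beta averages of $f$. These coincide for the three-level step activation when $f\le1/2$.
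\end{abstract}
\maketitle

\section{Introduction}

Neural network (NN) operators are explicit approximation processes built from a sigmoidal function $\sigma$ through the kernel $\phi(x)=\frac12(\sigma(x+1)-\sigma(x-1))$. Costarelli and Spigler studied their linear form in \cite{CS}. Aslan \cite{As} replaced the sum and the product by the maximum $\vee$ and the minimum $\wedge$, and a Kantorovich version followed in \cite{ADE}. On $[0,1]$, with the nodes $x_k=k/n$, $0\le k\le n-1$, the max-min operator reads
\[
M_nf(x):=\bigvee_{k=0}^{n-1}f(x_k)\wedge w_{n,k}(x),\qquad
w_{n,k}(x):=\frac{\phi(nx-k)}{\bigvee_{d=0}^{n-1}\phi(nx-d)}.
\]
Recently, \c{S}ahin and Aslan \cite{SA} introduced the Durrmeyer-type operator
\begin{equation}\label{D}
D_nf:=M_nA_nf,\qquad A_nf(x):=\frac{\int_0^1\chi(nz-nx)f(z)dz}{\int_0^1\chi(nz-nx)dz},
\end{equation}
which they denote by $D_n^{(m)}$. They proved its uniform and $L^p$-convergence and used it as a filter. Their standing assumptions include $\int|y|\chi(y)dy<\infty$. However, the three kernels specified in their experiments are Cauchy kernels $1/(1+\epsilon y^2)$, for which this moment is infinite.

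The two factors in \eqref{D} act in different directions. The first flattens a signal towards its mean, whereas the second spreads its largest values. It is therefore natural to ask which one prevails when the filter is applied repeatedly.

The iterates of linear approximation operators have been studied since Kelisky and Rivlin \cite{KR} and Karlin and Ziegler \cite{KZ}; see \cite{BCGM} for the max-product Bernstein operator. The work closest to our question is that of Acu and Ra\c{s}a \cite{AR}. They showed that the iterates of normalized linear NN operators with compactly supported kernels converge to a weighted mean, whose weights become uniform as $n\to\infty$. Their argument uses a reversible Markov chain, which is not available for \eqref{D}. On the other hand, max-min convolutions without averaging are known to be related to local equations $u_t+H(u,u_x)=0$ (see \cite{ABI,An}). To our knowledge, the competition between the two factors in \eqref{D} has not been investigated.

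In this paper we show that, for bell-shaped kernels as in Section 2 and continuous $f$, the outcome is decided by the sequence
\begin{equation}\label{kappa}
\kappa_n:=\frac1n\int_0^ny^2\chi(y)dy\qquad\Big(\int_{\mathbb R}\chi=1\Big).
\end{equation}
The iterates $D_n^jf$ converge to a constant $\Lambda_n(f)$ as $j\to\infty$. If $\sigma$ is continuous, then $\Lambda_n$ converges to the maximum exactly when $\kappa_n\to0$, and to the mean exactly when $\kappa_n\to\infty$. No regular variation of $\chi$ is required. If $\kappa_n\to\kappa\in(0,\infty)$, as for the Cauchy kernels, both operations survive. For $0<f<1$ we then prove that $D_n^{\lfloor nt\rfloor}f$ converges to the solution of
\[
u_t(t,x)=\kappa\,\pv\int_0^1\frac{u(t,z)-u(t,x)}{(z-x)^2}dz+c(u)|u_x|,
\]
where $c$ is determined by counting active neurons. Finally, we bound $\lim\Lambda_n(f)$ by Beta averages, which yields its exact value in one of the applications.

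For the critical case we use the method of Barles and Souganidis \cite{BS}, and we formulate the boundary condition as Barles, Chasseigne, Georgelin and Jakobsen do in \cite{BCGJ}. The comparison theorems of \cite{BCGJ} concern linear equations, and those of Ghilli \cite{Gh} concern nonlocal terms of order less than one. We therefore prove the comparison lemma that we need, using the idea of Guillen, Mou and \'Swi\k{e}ch \cite{GMS} of coupling the jump measures.

\section{Preliminaries on Kernels and Max-Min Operators}

For integers $a<b$, an affine substitution turns the $n$-th operator of \cite{SA} on $[a,b]$ into $D_{n(b-a)}$. So we work on $[0,1]$, with $n\ge2$. We always assume the following.
\begin{enumerate}
\item[(K1)] $\chi:\mathbb R\to(0,\infty)$ is even, nonincreasing on $[0,\infty)$, and $\int_{\mathbb R}\chi=1$.
\item[(K2)] $\phi\ge0$ is even, nonincreasing on $[0,\infty)$, vanishes at infinity, and $\phi(1)>0$.
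\end{enumerate}
The normalization of $\chi$ does not affect $D_n$, and (K2) holds for all the sigmoidal functions of \cite{SA}. The next condition is used only where it is mentioned.
\begin{enumerate}
\item[(K3)] $\phi$ is continuous at $1/2$.
\end{enumerate}

We write $\|\cdot\|$ for the supremum norm, $\omega$ for the modulus of continuity, $\bar f:=\int_0^1f$ and $\langle y\rangle:=\lfloor y+1/2\rfloor$. Let $\cC:=C([0,1],[0,1])$. Let $\cF$ be its dense subset of smooth functions with values in $(0,1)$ which are constant near each endpoint. Put $\chi_n(h):=n\chi(nh)$, $\cA:=\int_0^1\chi$ and
\[
Z_n(x):=\int_0^1\chi_n(z-x)dz,\qquad \cL_ng(x):=\int_0^1\chi_n(z-x)(g(z)-g(x))dz.
\]
Then $\cA\le Z_n\le1$, $A_ng=g+\cL_ng/Z_n$ and $\int_0^1\cL_ng=0$.

The operators $A_n$, $M_n$, $D_n$ and $T_n:=A_nM_n$ act on measurable functions with values in $[0,1]$. They fix constants and preserve every inequality $g\le h+\varepsilon$ with $\varepsilon\ge0$. In particular, they are nonexpansive. For $M_n$ and $T_n$ only the values at the nodes matter. Since $D_n^{j+1}=M_nT_n^jA_n$, we have
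\begin{equation}\label{DT}
\sup_{j\ge0}\|D_n^{j+1}f-M_nT_n^jf\|\le\|A_nf-f\|\to0\qquad(f\in\cC).
\end{equation}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For $0<\theta<1$ there is $R\ge1$ such that $\|M_ng-g\|\le\omega(g,R/n)$ whenever $\theta\le g\le1$.
\item[(b)] $\sup D_ng\le\sup g-n\chi(n)(\sup g-\bar g)$.
\item[(c)] The intervals $[\inf D_n^jf,\sup D_n^jf]$ are nested and have length at most $(1-n\chi(n))^j$. Hence $D_n^jf$ converges uniformly to their common point $\Lambda_n(f)$, and $\Lambda_n$ is monotone and nonexpansive.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R\ge1$ with $\phi(R)<\theta\phi(1)$. A node nearest to $x$ has weight $1$ and lies within $1/n$ of $x$. Nodes farther than $R/n$ have weight less than $\theta$. This gives (a). Next, $A_ng(x)$ is an average of $g$ with density at least $n\chi(n)$. This gives (b) and the corresponding bound for the infimum, and (c) follows by subtraction.
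\end{proof}

Since $\chi$ is even, for $g\in C^2[0,1]$ we have
\begin{equation}\label{taylor}
n\cL_ng(x)=g'(x)\int_{nx}^{n-nx}y\chi(y)dy+\int_0^1n\chi_n(z-x)\big[g(z)-g(x)-g'(x)(z-x)\big]dz.
\end{equation}
For Lipschitz $g$, substituting $h=z-x$ and differentiating gives, almost everywhere,
\begin{equation}\label{deriv}
(\cL_ng)'(x)=\cL_n(g')(x)-\chi_n(x)(g(x)-g(0))-\chi_n(1-x)(g(1)-g(x)).
\end{equation}

\begin{lemma}\label{time}
\begin{enumerate}
\item[(a)] If $g\in C^2[0,1]$ and $g'(0)=g'(1)=0$, then $\|n\cL_ng\|\le2\kappa_n\|g''\|$.
\item[(b)] For $g\in\cF$ and $K>0$ there is $C$ such that, whenever $\kappa_n\le K$ and $f\in\cC$,
\[
\|D_n^jg-D_n^ig\|\le C|j-i|/n,\qquad\|D_n^jf-f\|\le2\|f-g\|+Cj/n.
\]
The same estimates hold for $T_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry let $x\le1/2$. Since $|g'(x)|\le x\|g''\|$, each term in \eqref{taylor} is bounded by $\kappa_n\|g''\|$. This proves (a). By (a) and Lemma \ref{basic}(a), $\|A_ng-g\|+\|M_ng-g\|\le C/n$. Now (b) follows from nonexpansiveness.
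\end{proof}

The next lemma bounds $\Lambda_n$ from below by linear functionals. Assume (K3), fix $0<\lambda<1$, and choose $0<\eta<1/2$ with $\phi(\frac12+\eta)\ge\lambda\phi(\frac12-\eta)$. We call a measurable map $s:[0,n]\to\{0,\dots,n-1\}$ a \emph{selector} if, for each $y$, either $|s(y)-y|\le\frac12+\eta$ or $s(y)$ is an index nearest to $y$. A selector defines a stochastic matrix $P$ on the nodes by
\[
Pg(x_k):=\frac1{Z_n(x_k)}\int_0^n\chi(y-k)g(x_{s(y)})dy.
\]

\begin{lemma}\label{selector}
If $(\pi_k)$ is an invariant probability vector of $P$ and $0\le f\le\lambda$, then $\Lambda_n(f)\ge\sum_k\pi_kA_nf(x_k)$.
\end{lemma}

\begin{proof}
If $s(y)$ is not a nearest index, all other indices are at distance at least $\frac12-\eta$ from $y$. Hence $w_{n,s(y)}(y/n)\ge\lambda$ in every case. It follows that $T_ng\ge Pg$ at the nodes when $0\le g\le\lambda$. Thus $\sum_k\pi_kT_n^jA_nf(x_k)$ is nondecreasing in $j$, and its limit is $\Lambda_n(f)$.
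\end{proof}

The last lemma of this section controls the normalization $Z_n$ near the endpoints.

\begin{lemma}\label{barrier}
Suppose that $\int_0^\infty y\chi(y)dy=\infty$, and let $\varepsilon>0$. For all large $n$ there are functions $H_n\ge0$, bounded uniformly in $n$, such that
\[
\Lip H_n\le\varepsilon n,\qquad\cL_nH_n\ge1-Z_n-\varepsilon\quad\text{on }[0,1].
\]
\end{lemma}

\begin{proof}
For $y\ge0$ let $\cL h(y):=\int_0^\infty\chi(z-y)(h(z)-h(y))dz$. Put $\mu(r):=\int_0^\infty(z\wedge r)\chi(z)dz$, so that $\mu(r)\to\infty$, and $h_r(y):=(y\wedge r)/\mu(r)$. The part $z<y$ of the integral shows that $\cL h_r\ge-1$ everywhere, and that $\cL h_r(y)\to0$ as $y\to\infty$. For $y\le K\le r$ we have
\[
\cL h_r(y)\ge\frac{\mu(r-y)-y/2}{\mu(r)}\ge1-\frac K{\mu(r)}.
\]
Fix an integer $m\ge1/\varepsilon$. Choose successively $1\le K_1<r_1<K_2<\dots<r_m<K_{m+1}$ so that $\int_{K_1}^\infty\chi\le\varepsilon$, $K_i/\mu(r_i)\le\varepsilon$, and $\cL h_{r_i}\ge-\varepsilon$ on $[K_{i+1},\infty)$. Let $h:=\frac1m\sum_ih_{r_i}$. Then $\Lip h\le\varepsilon$, and $\cL h\ge1-\varepsilon$ on $[0,K_1]$. Each $y$ belongs to at most one interval $(K_i,K_{i+1})$, so $\cL h\ge-2\varepsilon$ everywhere. Therefore
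\[
\cL h(y)\ge\int_y^\infty\chi-3\varepsilon\qquad(y\ge0).
\]
Since $h$ is constant on $[r_m,\infty)$, restricting the integral in $\cL h$ to $z\le n$ changes it by at most $\|h\|\int_{n-r_m}^\infty\chi=o(1)$. Moreover, $1-Z_n(x)=\int_{nx}^\infty\chi+\int_{n-nx}^\infty\chi$. Hence $H_n(x):=h(nx)+h(n-nx)$ has the required properties with $7\varepsilon$ in place of $\varepsilon$.
\end{proof}

\section{Iterates of Durrmeyer-type Max-Min Neural Network Operators}

We begin with the case in which the averaging prevails.

\begin{theorem}\label{mean}
\begin{enumerate}
\item[(i)] If $\kappa_n\to\infty$ along a sequence of indices, then $\Lambda_n(f)\to\bar f$ along this sequence for every $f\in\cC$.
\item[(ii)] Conversely, if \textup{(K3)} holds and $\Lambda_n(f)\to\bar f$ for every $f\in\cC$, then $\kappa_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $f\in\cF$. Put $\delta_n:=\kappa_n/n=\int_0^1h^2\chi_n(h)dh$. Then $\delta_n\le1$, and $\delta_n\to0$ by dominated convergence in \eqref{kappa}. We compare $T_n$ with the symmetric Markov operator $Q:=I+\cL_n$. Let $g_j:=Q^jf$. Then $\min f\le g_j\le\max f$, and Lemma \ref{time}(a) gives
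\begin{equation}\label{Lg}
\|\cL_ng_j\|\le\|\cL_nf\|\le C_f\delta_n,\qquad C_f:=2\|f''\|.
\end{equation}
By \eqref{deriv},
\begin{align*}
(Qg)'(x)=(1-Z_n(x))g'(x)&+\int_0^x[\chi_n(x-z)-\chi_n(x)]g'(z)dz\\
&+\int_x^1[\chi_n(z-x)-\chi_n(1-x)]g'(z)dz.
\end{align*}
The weights are nonnegative and have total mass at most $1$. Hence $\Lip g_j\le\Lip f$.

Next we show that, for some $c_0=c_0(\chi)>0$,
\begin{equation}\label{gap}
\|g\|_2^2-\|Qg\|_2^2\ge c_0\delta_n\|g\|_2^2\qquad\text{if }\bar g=0.
\end{equation}
The left side is $\int_0^1(Q(g^2)-(Qg)^2)$. Writing the variance as a double integral, we see that it is at least
\[
\frac12\int_0^1\!\!\int_0^1\Big(\int_0^1\chi_n(z-x)\chi_n(z'-x)dx\Big)(g(z)-g(z'))^2dz\,dz'.
\]
Restrict $x$ to an interval of length $1/n$ which contains $z$ and lies within $\frac1n\vee|z-z'|$ of $z'$. The inner integral is then seen to be at least $c_1\chi_n(z-z')$, where $c_1=\chi(1)^2/\chi(0)$. So the left side of \eqref{gap} is at least $c_1\int_0^1\chi_n(h)E(h)dh$, where $E(h):=\int_0^{1-h}(g(z+h)-g(z))^2dz$. We now use a subadditivity argument familiar from \cite{BBM}. For $0<r\le1$ let $m=\lceil1/r\rceil\le2/r$. Since $E(mh)\le m^2E(h)$,
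\[
\|g\|_2^2=\int_0^1E\le m^3\int_0^rE,\qquad\text{so}\qquad\int_0^rE\ge\frac38\|g\|_2^2\int_0^rh^2dh.
\]
On $[0,1]$, the function $\chi_n$ is a positive mixture of indicators of intervals $[0,r]$. This yields \eqref{gap} with $c_0=3c_1/8$.

Let $\varepsilon_0>0$. By \eqref{gap} and the Lipschitz bound, there is $\tau$ independent of $n$ such that $\|g_J-\bar f\|\le\varepsilon_0$ for $J=\lceil\tau/\delta_n\rceil$. Since $\kappa_n\le\int_0^ny\chi(y)dy$, Lemma \ref{barrier} applies for every $\varepsilon>0$. Put $G_j^\pm:=g_j\mp C_f\delta_nH_n$. For large $n$ these functions take values in $[\frac12\min f,1]$. By \eqref{Lg},
\[
A_nG_j^+\le G_j^++\cL_ng_j+C_f\delta_n\frac{1-Z_n-\cL_nH_n}{Z_n}\le G_{j+1}^++\frac{C_f\delta_n\varepsilon}{\cA}.
\]
Together with Lemma \ref{basic}(a), this gives $T_nG_j^+\le G_{j+1}^++e_n$, where
\[
e_n:=C_f\delta_n\varepsilon(\cA^{-1}+R)+R\Lip(f)/n.
\]
In the same way, $T_nG_j^-\ge G_{j+1}^--e_n$. Induction yields
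\[
\|T_n^Jf-g_J\|\le C_f\delta_n\|H_n\|+Je_n.
\]
Here $J\delta_n\le\tau+1$ and $J/n\le(\tau+1)/\kappa_n\to0$. So the right side is at most $\varepsilon_0$ if first $\varepsilon$ is chosen small and then $n$ is large. By \eqref{DT} and Lemma \ref{basic}(c), $|\Lambda_n(f)-\bar f|\le3\varepsilon_0$ for all large $n$ in the sequence.

(ii) Suppose that $\kappa_n$ is bounded along a subsequence, to which we restrict ourselves. Take $\lambda=1/2$ and the selector $s(y)=\langle y+\eta\rangle\wedge(n-1)$. Lemma \ref{selector} gives $\limsup\sum_k\pi_kf(x_k)\le\bar f$ for continuous $0\le f\le\frac12$. Applying this also to $\frac12-f$, we see that the invariant measures converge weakly to Lebesgue measure.

Choose $g\in\cF$ with $g(1)>g(0)$. The functions $n\cL_ng$ have integral zero and are uniformly bounded. They are also uniformly Lipschitz. Indeed, in \eqref{deriv} we may apply Lemma \ref{time}(a) to $g'$, and use $|g(x)-g(0)|\le Cx^3$ and $nx^3\chi_n(x)\le3\kappa_n$, with the same bounds at the other endpoint. Consequently $\sum_k\pi_kn\cL_ng(x_k)\to0$. On the other hand,
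\[
n(Pg-g)(x_k)=\frac1{Z_n(x_k)}\Big(n\cL_ng(x_k)+\int_0^n\chi(y-k)\,n\big[g(x_{s(y)})-g(y/n)\big]dy\Big).
\]
This is uniformly bounded. Uniformly on compact subsets of $(0,1)$, it equals $n\cL_ng(x_k)+c_2g'(x_k)+o(1)$, where
\[
c_2=\int_{\mathbb R}\chi(z)(\langle z+\eta\rangle-z)dz=\int_{\mathbb R}\chi(z)(\langle z+\eta\rangle-\langle z\rangle)dz>0.
\]
By invariance, $0=\sum_k\pi_kn(Pg-g)(x_k)\to c_2(g(1)-g(0))$, a contradiction.
\end{proof}

\begin{theorem}\label{max}
Assume \textup{(K3)}.
\begin{enumerate}
\item[(i)] For $0<\lambda<1$ there is $C=C(\lambda,\phi,\chi)$ such that
\[
0\le\max f-\Lambda_n(f)\le C\,\omega(f,\kappa_n)\qquad(f\in\cC,\ f\le\lambda).
\]
\item[(ii)] If $\kappa_n\to0$, then $\Lambda_n(f)\to\max f$ for every $f\in\cC$. Otherwise, $\liminf\Lambda_n(f)<\max f$ for every nonconstant $f\in\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x_l$ be a node nearest to a maximum point $x^*$ of $f$. We use the selector which leans towards $l$:
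\[
s(y):=\langle y+\eta\rangle\quad(y\le l),\qquad s(y):=\langle y-\eta\rangle\wedge(n-1)\quad(y>l).
\]
We always have $(s(y)-l)^2\le(\langle y\rangle-l)^2$. For $k\ne l$, the two sides differ by $2|k-l|-1\ge|k-l|$ on a subinterval of $[k-\frac12,k+\frac12]$ of length $\eta$. Hence $V(x_k):=(k-l)^2$ satisfies
\[
Z_n(x_k)(PV-V)(x_k)\le\int_{-k}^{n-k}\chi(z)\big(2(k-l)\langle z\rangle+\langle z\rangle^2\big)dz-\eta\chi(\tfrac12)|k-l|.
\]
Since $|\langle z\rangle|\le2|z|$, the quadratic term contributes at most $8n\kappa_n$. If $k\le n/2$, the linear term contributes
\[
2(k-l)\int_k^{n-k}\chi(z)\langle z\rangle dz\le4k\int_k^nz\chi(z)dz\le4n\kappa_n.
\]
The case $k>n/2$ is symmetric, because $l-k\le n-k$. Dividing by $Z_n(x_k)\in[\cA,1]$ and summing against $\pi_k$, we get
\begin{equation}\label{conc}
\sum_k\pi_k|x_k-x_l|\le\frac{12\kappa_n}{\cA\eta\chi(1/2)}.
\end{equation}
Moreover, $1/n\le\kappa_n/\kappa_1$ and $\int_0^nz\chi(z)dz\le1+n\kappa_n$. Thus $A_n(|\cdot-x^*|)(x_k)\le|x_k-x_l|+C\kappa_n$. Now (i) follows from \eqref{conc}, Lemma \ref{selector} and the inequality $f(x^*)-f(z)\le(1+|z-x^*|/\kappa_n)\omega(f,\kappa_n)$.

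(ii) For the first assertion, apply (i) to $f\wedge\lambda$ and let $\lambda\to1$. If $\kappa_n\not\to0$, then $y^2\chi(y)\not\to0$. By monotonicity, $n^2\chi(n)\ge c_3>0$ along a subsequence. If $\kappa_n$ is unbounded there, Theorem \ref{mean}(i) gives the assertion. Otherwise let $d:=\max f-\bar f>0$. By Lemma \ref{time}(b), there is $t>0$ such that $\|D_n^jf-f\|\le d/4$ for $j\le tn$ along the subsequence. By Lemma \ref{basic}(b), each of these steps lowers the supremum by at least $c_3d/(2n)$. Hence $\Lambda_n(f)\le\max f-c_3dt/2$.
\end{proof}

We now turn to the critical case. \emph{Until the end of Section 4 we assume that $\kappa_n\to\kappa\in(0,\infty)$.} This is equivalent to
\begin{equation}\label{tail}
y^2\chi(y)\to\kappa\qquad(y\to\infty).
\end{equation}
Indeed, for $q>1$ the number $3(q^3-1)^{-1}r^{-3}\int_r^{qr}y^2\chi(y)dy$ lies between $\chi(qr)$ and $\chi(r)$, and we may let $r\to\infty$ and then $q\to1$. The converse is clear.

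For $0<\lambda\le1$ we define the set of active neurons and the associated speed by
\begin{gather*}
N_\lambda(z):=\Big\{i\in\mathbb Z:\phi(z-i)\ge\lambda\bigvee_{d\in\mathbb Z}\phi(z-d)\Big\},\\
c(\lambda):=\frac12\int_{\mathbb R}\chi(z)\big(\#N_\lambda(z)-1\big)dz.
\end{gather*}
The set $N_\lambda(z)$ is a nonempty block of consecutive integers, of size bounded in $z$, and $N_\lambda(-z)=-N_\lambda(z)$. The function $c$ is finite, nonincreasing and left-continuous. We denote its right limit by $c(\lambda+)$. Under (K3), $c>0$ on $(0,1)$, since $0,1\in N_\lambda(z)$ for $z$ near $1/2$.

The regional half-Laplacian is, up to a negative constant factor, the operator
\[
Lg(x):=\pv\int_0^1\frac{g(z)-g(x)}{(z-x)^2}dz\qquad(0<x<1).
\]
If a bounded measurable $g$ is touched from above at $x$ by a $C^2$ function of slope $p$, then
\begin{equation}\label{L}
Lg(x)=\int_0^1\frac{g(z)-g(x)-p(z-x)}{(z-x)^2}dz+p\log\frac{1-x}x\in[-\infty,\infty),
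\end{equation}
and the integrand is bounded above. The symmetric statement holds for contact from below.

\begin{lemma}\label{consistent}
Let $g_n\to g$ in $C^2[0,1]$, where $0<g<1$. Let $k_n/n\to x$, and put $\Delta_n:=n(T_ng_n-g_n)(x_{k_n})$. If $0<x<1$, every limit point of $\Delta_n$ lies between
\[
\kappa Lg(x)+c(g(x)+)|g'(x)|\qquad\text{and}\qquad\kappa Lg(x)+c(g(x))|g'(x)|.
\]
If $x=0$ and $\pm g'(0)>0$, or if $x=1$ and $\mp g'(1)>0$, then $\Delta_n\to\pm\infty$.
\end{lemma}

\begin{proof}
With $k=k_n$ and $E_n(z):=n(M_ng_n-g_n)(\frac{k+z}n)$, we have
\[
Z_n(x_k)\Delta_n=n\cL_ng_n(x_k)+\int_{-k}^{n-k}\chi(z)E_n(z)dz.
\]
By Lemma \ref{basic}(a), $E_n$ is uniformly bounded. By \eqref{tail}, the last integrand in \eqref{taylor} is uniformly bounded, and $\int_k^{n-k}y\chi(y)dy\to\kappa\log\frac{1-x}x\in[-\infty,\infty]$. This proves the assertion at the endpoints. For $0<x<1$ it shows that $n\cL_ng_n(x_k)\to\kappa Lg(x)$, while $Z_n(x_k)\to1$.

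Let $p=g'(x)$, fix $z$, and let $0<\lambda<g(x)<\lambda'<1$. For large $n$, nodes of weight less than $\lambda$ contribute less than the nearest node, and nodes of weight at least $\lambda'$ are not truncated by the minimum. Hence
\[
\max_{i\in N_{\lambda'}(z)}p(i-z)-o(1)\le E_n(z)\le\max_{i\in N_\lambda(z)}p(i-z)+o(1).
\]
The values of $\max_{i\in N_\lambda(z)}p(i-z)$ at $z$ and $-z$ add up to $|p|(\#N_\lambda(z)-1)$. So its integral against $\chi$ is $c(\lambda)|p|$. It remains to apply Fatou's lemma and let $\lambda,\lambda'\to g(x)$.
\end{proof}

This leads to the problem
\begin{equation}\label{HJ}
u_t=\kappa Lu+c(u)|u_x|\quad(0<x<1),\qquad u_x=0\quad(x=0,1).
\end{equation}
We consider functions on $[0,\infty)\times[0,1]$ with values in a compact subset of $(0,1)$. An upper semicontinuous $u$ is a \emph{subsolution} if, whenever $\psi\in C^2$ and $u-\psi$ has a local maximum at $(t,x)$ with $t>0$, we have at this point
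\[
\psi_t\le\kappa Lu+c(u)|\psi_x|\ \text{ if }0<x<1,\qquad\psi_x\ge0\ \text{ if }x=0,\qquad\psi_x\le0\ \text{ if }x=1.
\]
A \emph{supersolution} is lower semicontinuous and satisfies the reverse inequalities at local minima, with $c(u+)$ in place of $c(u)$. A \emph{viscosity solution} is both.

\begin{lemma}\label{comparison}
Let $u$ be a subsolution and $v$ a supersolution. Let $\Theta\in C^2(\mathbb R)$ satisfy $\Theta\ge0$ and $r\Theta'(r)\ge0$. If $u(t,x)-v(t,y)\le\Theta(x-y)$ for all $x,y$ at $t=0$, then the same holds for all $t\ge0$.
\end{lemma}

\begin{proof}
Suppose not. Let $\rho(x):=(x-\frac12)^2$, so that $|\rho'|\le1$ and, by \eqref{L}, $L\rho\le1$. Fix $B>2\kappa+2c(\inf u)$. For a small fixed $\nu>0$, the function
\[
u(t,x)-v(s,y)-\Theta(x-y)-\frac{(t-s)^2}\varepsilon-\nu\big(\rho(x)+\rho(y)+Bt\big)
\]
has a positive maximum, bounded away from zero uniformly in $\varepsilon>0$. At a maximum point, $(t-s)^2\le\varepsilon$. By semicontinuity and the hypothesis, we can therefore fix $\varepsilon$ so small that $t,s>0$ there.

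Put $p=\Theta'(x-y)$. The test function for $u$ has slope $p+\nu\rho'(x)$. This is negative if $x=0$ and positive if $x=1$, so $0<x<1$. Similarly, the test function for $v$ has slope $p-\nu\rho'(y)$, which forces $0<y<1$. Since $u(t,x)>v(s,y)$, we have $c(u(t,x))\le c(v(s,y)+)$. Subtracting the two viscosity inequalities gives
\begin{equation}\label{subtract}
\nu B\le\kappa\big(Lu(t,x)-Lv(s,y)\big)+2\nu c(\inf u).
\end{equation}

Let $U:=u(t,\cdot)-\nu\rho$ and $W:=v(s,\cdot)+\nu\rho$. For $q>0$ define
\[
x_q^-:=x-\frac x{1+qx},\qquad x_q^+:=x+\frac{1-x}{1+q(1-x)},
\]
and define $y_q^\pm$ in the same way. The maps $q\mapsto x_q^\mp$ carry $dq$ to the measure $dz/(z-x)^2$ on $(0,x)$ and $(x,1)$, respectively. Also $0\le\partial x_q^\pm/\partial x\le1$. Hence $x_q^\pm-y_q^\pm$ lies between $0$ and $x-y$, so $\Theta(x_q^\pm-y_q^\pm)\le\Theta(x-y)$. By maximality,
\[
U(x_q^\pm)-U(x)\le W(y_q^\pm)-W(y).
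\]
Add these two inequalities, integrate over $0<q<m$, and let $m\to\infty$. Since $(x-x_m^-)/(x_m^+-x)\to1$, and likewise for $y$, formula \eqref{L} gives $LU(x)\le LW(y)$. Thus $Lu(t,x)-Lv(s,y)\le2\nu$, and \eqref{subtract} contradicts the choice of $B$.
\end{proof}

\begin{theorem}\label{critical}
Let $\kappa_n\to\kappa\in(0,\infty)$ and $f\in\cC$. Then $\Lambda(f):=\lim\Lambda_n(f)$ exists, and there is a continuous function $u$ such that
\[
\lim_{n\to\infty}\ \sup_{j\ge0}\|D_n^jf-u(j/n,\cdot)\|=0,\qquad\|u(t,\cdot)-\Lambda(f)\|\le e^{-\kappa t}.
\]
If $0<f<1$, then $u$ is the unique viscosity solution of \eqref{HJ} with $u(0,\cdot)=f$.
\end{theorem}

\begin{proof}
By nonexpansiveness and uniform approximation, it suffices to treat $0<f<1$. Let $u^*(t,x)$ and $u_*(t,x)$ be the upper and lower limits of $T_n^jf(x_k)$ as $n\to\infty$ and $(j/n,k/n)\to(t,x)$. Both take values in $[\min f,\max f]$. By Lemma \ref{time}(b), both equal $f$ at $t=0$.

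We show that $u^*$ is a subsolution. Let $t_0>0$ and $S:=[t_0/2,2t_0]\times[0,1]$. Suppose first that $\psi\in C^2(S)$, $0<\psi<1$, and $\psi\ge u^*$ on $S$ with equality only at $X_0=(t_0,\xi_0)$. Let $m_n$ be the maximum of $T_n^jf(x_k)-\psi(j/n,x_k)$ over the grid points in $S$, attained at $(j_n,k_n)$. Along a subsequence, $m_n\to0$ and $(j_n/n,k_n/n)\to X_0$. Put $g_n:=\psi((j_n-1)/n,\cdot)+m_n$. Then $T_n^{j_n-1}f\le g_n$ at the nodes, and so
\[
\psi(j_n/n,x_{k_n})+m_n=T_n^{j_n}f(x_{k_n})\le T_ng_n(x_{k_n}).
\]
Thus $\psi_t(X_0)\le\liminf\Delta_n$. Lemma \ref{consistent} gives the required inequalities, with $L\psi$ in place of $Lu^*$.

Now let $\psi$ touch $u^*$ from above at $X_0$ only locally. Adding $|X-X_0|^2$, we may assume that the contact is strict. Choose smooth $\psi_i$ with $u^*<\psi_i<1$ and $\psi_i\to u^*$ pointwise on $S$. Choose a smooth cutoff $0\le\zeta\le1$ of small support, equal to $1$ near $X_0$. The preceding argument applies to $\zeta\psi+(1-\zeta)\psi_i$. This settles the endpoints. At an interior point, let $i\to\infty$ and then shrink the support of $\zeta$. Fatou's lemma in \eqref{L} gives the inequality with $Lu^*$.

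In the same way $u_*$ is a supersolution. Lemma \ref{comparison} with $\Theta(r)=\varepsilon+C_\varepsilon r^2$ gives $u^*\le u_*$, and it also gives uniqueness. So $u:=u^*=u_*$ is continuous, and the nodal values converge to $u$ uniformly for bounded times. By \eqref{DT} and Lemma \ref{basic}(a),
\[
\max_{j\le\tau n}\|D_n^jf-u(j/n,\cdot)\|\to0\qquad\text{for every }\tau>0.
\]
By Lemma \ref{basic}(c) and \eqref{tail}, the ranges of $u(t,\cdot)$ are nested and have length at most $e^{-\kappa t}$. Let $\Lambda(f)$ be their common point. By the same lemma, $\Lambda_n(f)$ and all values of $D_n^jf$ with $j\ge\tau n$ lie within $e^{-\kappa\tau}+o(1)$ of $\Lambda(f)$. Since $\tau$ is arbitrary, the proof is complete.
\end{proof}

\section{Quantitative Estimates}

In this section we locate the critical limit $\Lambda(f)$. For $0\le\beta<1$ let
\[
p_\beta(x):=\frac{\sin\pi\beta}{\pi\beta}\Big(\frac x{1-x}\Big)^\beta,\qquad
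\gamma(\beta):=\frac1\beta-\pi\cot\pi\beta=\sum_{k=1}^\infty\frac{2\beta}{k^2-\beta^2},
\]
with $p_0=1$ and $\gamma(0)=0$. Thus $p_\beta$ is the density of the Beta$(1+\beta,1-\beta)$ distribution, and $\gamma$ is an increasing bijection of $[0,1)$ onto $[0,\infty)$. We define $\beta(\lambda)$ by
\[
\kappa\,\gamma(\beta(\lambda))=c(\lambda).
\]

Let $\cH h(x):=\pv\int_{\mathbb R}h(z)(z-x)^{-1}dz$. By the theorem of M. Riesz, $\cH$ is bounded on $L^q(\mathbb R)$ for $1<q<\infty$, and $\int g\,\cH h=-\int h\,\cH g$ for $g\in L^q$, $h\in L^{q/(q-1)}$. Let $v$ be Lipschitz on $[0,1]$ and extended by its endpoint values. Integration by parts gives, for almost every $x\in(0,1)$,
\begin{equation}\label{hilbert}
\cH v'(x)=\pv\int_{\mathbb R}\frac{v(x+h)-v(x)}{h^2}dh=Lv(x)+\frac{v(0)-v(x)}x+\frac{v(1)-v(x)}{1-x}.
\end{equation}
The first equality holds for every Lipschitz $v$ on $\mathbb R$ whose derivative has compact support.

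\begin{lemma}\label{strong}
If $f\in\cF$, the function $u$ of Theorem \ref{critical} is Lipschitz and satisfies $u_t=\kappa Lu+c(u)|u_x|$ almost everywhere. If $f$ is nondecreasing, so is each $u(t,\cdot)$.
\end{lemma}

\begin{proof}
The Lipschitz bound in $t$ follows from Lemma \ref{time}(b). The bound in $x$ and the monotonicity follow from Lemma \ref{comparison} with $v=u$, taking $\Theta(r)=\Lip(f)\sqrt{r^2+\varepsilon^2}$ and $\Theta(r)=\varepsilon+C_\varepsilon(r\vee0)^3$, respectively.

Extend $u$ to $\mathbb R^2$ by projecting onto $[0,\infty)\times[0,1]$. For $\varepsilon=1,\frac12,\frac13,\dots$ let
\[
u^\varepsilon(X):=\max_Y\Big\{u(Y)-\frac{|X-Y|^2}{2\varepsilon}\Big\}.
\]
These functions are uniformly Lipschitz. Let $u$ and all $u^\varepsilon$ be differentiable at $X$. The maximizer is then $Y=X+\varepsilon\xi$, where $\xi=\nabla u^\varepsilon(X)$. On bounded sets, $\xi$ maximizes $\nabla u(X)\cdot\xi-|\xi|^2/2+o(1)$, so $\xi\to\nabla u(X)$. Thus $\nabla u^\varepsilon\to\nabla u$ boundedly almost everywhere. The functions $u_x^\varepsilon(t,\cdot)$ are supported in a fixed interval. Hence $\cH u_x^\varepsilon\to\cH u_x$ in $L^2$ for bounded times, and almost everywhere along a subsequence.

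For $X\in(0,\infty)\times(0,1)$ and small $\varepsilon$, a paraboloid with gradient $\nabla u^\varepsilon(X)$ touches $u$ from above at the interior point $Y$. Moreover,
\[
u(Y+(0,h))-u(Y)\le u^\varepsilon(X+(0,h))-u^\varepsilon(X)\qquad(h\in\mathbb R).
\]
Let $b(t,x)$ be the sum of the last two terms in \eqref{hilbert} for $v=u(t,\cdot)$; it is continuous in the interior. The subsolution inequality at $Y$ gives, for almost every $X$,
\[
u_t^\varepsilon(X)\le\kappa\big(\cH u_x^\varepsilon(X)-b(Y)\big)+c(u(Y))|u_x^\varepsilon(X)|.
\]
Since $c$ is upper semicontinuous, we obtain $u_t\le\kappa Lu+c(u)|u_x|$ almost everywhere. Inf-convolutions give the reverse inequality with $c(u+)$. Finally, $c$ has countably many jumps, and $u_x=0$ almost everywhere on each level set of $u$. So the two right sides agree almost everywhere.
\end{proof}

\begin{lemma}\label{beta}
For Lipschitz $v$ and $0\le\beta<1$,
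\[
\int_0^1p_\beta\,Lv=-\gamma(\beta)\int_0^1p_\beta\,v'.
\]
\end{lemma}

\begin{proof}
Let $\beta>0$ and $h(x)=(x/(1-x))^\beta$, which belongs to $L^q(0,1)$ for some $q>1$. By \eqref{hilbert} and Fubini's theorem, $\int_0^1h\,Lv=\int_0^1Fv'$, where
\[
F(z)=\pv\int_0^1\frac{h(x)}{z-x}dx-\int_0^z\frac{h(x)}{1-x}dx+\int_z^1\frac{h(x)}xdx.
\]
The first term is a classical finite Hilbert transform (see \cite{Tr}). With $x=s/(1+s)$ and $z=r/(1+r)$, it becomes
\[
\pv\int_0^\infty s^{\beta-1}\Big(\frac r{r-s}-\frac1{1+s}\Big)ds=\pi\cot(\pi\beta)h(z)-\frac\pi{\sin\pi\beta}.
\]
Since $h'=\beta h\,(\frac1x+\frac1{1-x})$ and $\int_0^1h(x)x^{-1}dx=\pi/\sin\pi\beta$, the other two terms add up to $\pi/\sin\pi\beta-h(z)/\beta$. Thus $F=-\gamma(\beta)h$. The case $\beta=0$ follows by letting $\beta\to0$, because $Lv\in L^2(0,1)$.
\end{proof}

\begin{theorem}\label{bounds}
Let $\kappa_n\to\kappa\in(0,\infty)$ and $f\in\cC$.
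\begin{enumerate}
\item[(i)] If $0<f<1$ and $f$ is nondecreasing, then
\[
\int_0^1f\,p_{\beta(\max f)}\le\Lambda(f)\le\int_0^1f\,p_{\beta(\min f)}.
\]
The first inequality holds without monotonicity.
\item[(ii)] If \textup{(K3)} holds and $f$ is not constant, then $\bar f<\Lambda(f)<\max f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let first $f\in\cF$. Multiply the equation in Lemma \ref{strong} by $p_\beta$ and integrate. Lemma \ref{beta} gives
\begin{equation}\label{balance}
\int_0^1u(\tau,\cdot)p_\beta-\int_0^1fp_\beta=\int_0^\tau\!\!\int_0^1\big(c(u)|u_x|-\kappa\gamma(\beta)u_x\big)p_\beta\,dx\,dt.
\end{equation}
The first integral tends to $\Lambda(f)$ as $\tau\to\infty$, and $c(\max f)\le c(u)\le c(\min f)$. So the right side is nonnegative for $\beta=\beta(\max f)$. If $f$ is nondecreasing, then $u_x\ge0$ and the right side is nonpositive for $\beta=\beta(\min f)$. A general $f$ can be approximated uniformly from $\cF$ without enlarging its range or losing monotonicity. This proves (i).

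Taking $\beta=0$ in \eqref{balance}, we obtain
\[
\Lambda(f)-\bar f\ge\int_0^\infty\int_{\min u(t,\cdot)}^{\max u(t,\cdot)}c(\lambda)\,d\lambda\,dt.
\]
By approximation and Fatou's lemma, this holds for all $f\in\cC$. Under the assumptions of (ii) the right side is positive, since $u$ is continuous and $c>0$ on $(0,1)$. The inequality $\Lambda(f)<\max f$ follows from Theorem \ref{max}(ii).
\end{proof}

\section{Applications}

We first take a continuous activation, such as the logistic, hyperbolic tangent or ramp function. If $\chi$ satisfies (K1) and has a finite first moment, as assumed in \cite{SA}, then $\kappa_n\to0$ by dominated convergence. For large $n$, repeated filtering therefore raises the whole signal almost to its peak. For $\chi$ proportional to $(1+|y|)^{-1-s}$ and nonconstant $f\in\cC$, our results give the following table.
\begin{center}
\begin{tabular}{c|c|c}
\textbf{Tail} & $\lim\kappa_n$ & $\lim\Lambda_n(f)$\\\hline
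$s>1$ & $0$ & $\max f$\\
$s=1$ & $1/2$ & strictly between $\bar f$ and $\max f$\\
$0<s<1$ & $\infty$ & $\bar f$
\end{tabular}
\end{center}

Now let $\chi$ be proportional to $1/(1+\epsilon y^2)$; the values $\epsilon=1$, $0.001$ and $0.002$ are used in \cite{SA}. Then $\kappa=1/(\pi\sqrt\epsilon)$, so all these kernels are critical. For the logistic and hyperbolic tangent activations, $\phi$ is analytic and vanishes at infinity. Hence each equation $\phi(z-i)=\lambda\phi(z-d)$ with $0<\lambda<1$ holds only on a null set, and $c$ is continuous on $(0,1)$. Theorem \ref{bounds} then determines the response to signals of low contrast. For continuous nondecreasing $g$ and $0<\lambda<1$,
\[
\Lambda(\lambda+\delta g)=\lambda+\delta\int_0^1g\,p_{\beta(\lambda)}+o(\delta)\qquad(\delta\downarrow0).
\]

Finally, consider the same $\chi$ with the three-level step activation $\sigma_{three}$ of \cite{SA}. Its kernel $\phi$ equals $1/2$ for $|x|<1/2$, equals $1/4$ for $1/2\le|x|\le3/2$, and vanishes elsewhere. Condition (K3) fails, but it is not needed in Theorems \ref{critical} and \ref{bounds}(i). For $\lambda\le1/2$ exactly three neurons are active almost everywhere, so $c(\lambda)=1$ and the two Beta bounds coincide. Consequently, for every continuous nondecreasing $f:[0,1]\to[0,1/2]$,
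\[
\lim_{n\to\infty}\lim_{j\to\infty}D_n^jf=\frac{\sin\pi\beta}{\pi\beta}\int_0^1f(x)\Big(\frac x{1-x}\Big)^\beta dx,
\qquad\frac1{\pi\beta}-\cot\pi\beta=\sqrt\epsilon.
\]
The case $f(0)=0$ follows by approximation. For $\epsilon=1$ we have $\beta\approx0.650$. The signal $f(x)=x/2$ has mean $0.25$ and maximum $0.5$, and its limit is $(1+\beta)/4\approx0.413$.

\section{Concluding Remarks}

The tail of $\chi$ plays no role in the convergence $D_nf\to f$, but it decides the outcome of repeated filtering. Under (K1)--(K3), the maximum and the mean are characterized by $\kappa_n\to0$ and $\kappa_n\to\infty$, and the Cauchy kernels lie between these two cases. Our limit theorems concern continuous signals. We have not determined the critical limit for merely measurable or noisy signals, nor a closed form of $\Lambda(f)$ for general $f$.

\end{document}
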